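\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[a4paper, total={6in, 10in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{On the Approximability of Covering a Tree with Periodic Rendezvous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $k$ robots starts at a common vertex of a known tree with $n$ vertices and edges of unit length. The robots must visit every vertex, and they must all meet at least once every $p$ steps and at the end. Aldana-Galv\'an et al.\ showed that it is NP-hard to minimize either the cover time or the total length of the walks. We determine how well both objectives can be approximated. For the cover time the threshold is exactly $2$: for every fixed $\varepsilon>0$ there is a polynomial-time $(2+\varepsilon)$-approximation algorithm, and there is no $(2-\varepsilon)$-approximation algorithm unless $\mathrm{P}=\mathrm{NP}$. For the total length there is a polynomial-time approximation scheme. Both $k$ and $p$ are part of the input, and our algorithms exceed neither of them. The common starting vertex is essential: without it, both objectives are NP-hard to approximate within $n^{1-\varepsilon}$.
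\end{abstract}

\noindent\textbf{Keywords}: Approximation Algorithms; Tree Cover; Periodic Rendezvous; Vehicle Routing; Multi-Agent Systems.

\section{Introduction}

Robots that inspect a terrain often have to meet from time to time, for example to exchange data when their radios have short range \cite{HS,MD}. A plan for such a team has two parts. It must decide where and when the meetings take place, and it must divide the work between consecutive meetings. The two parts interact: moving the meeting point brings new regions within reach, but uses up the time of every robot.

Aldana-Galv\'an et al.\ \cite{AG} introduced the following model. The terrain is a tree $T$ with $n$ vertices, known in advance. In one step, each of $k$ robots either crosses an edge or waits. A \emph{covering strategy} gives each robot a walk from its starting vertex, so that every vertex is visited. Its \emph{time} is the number of steps it lasts, and its \emph{length} is the total number of edge crossings. A \emph{rendezvous} is a moment at which all robots occupy the same vertex. Given a positive integer $p$, we call a covering strategy \emph{feasible} if it has a rendezvous within its first $p$ steps, consecutive rendezvous are at most $p$ steps apart, and it ends with a rendezvous. This gives two optimization problems.

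\begin{itemize}
\item \textbf{Minimum Length Covering Problem with Rendezvous (MLCPR).} Minimize the length over all feasible strategies.
\item \textbf{Minimum Time Covering Problem with Rendezvous (MTCPR).} Minimize the time over all feasible strategies.
\end{itemize}

Both problems are NP-hard \cite{AG}, and that paper closes by proposing the search for efficient heuristics with good performance. We know of no earlier approximation guarantee for either problem. Our main result gives the approximation threshold for the cover time.

\begin{theorem}\label{thm:main}
Consider the MTCPR on trees with unit edge lengths, with all robots starting at the same vertex and with $k$ and $p$ part of the input. For every fixed $\varepsilon>0$:
\begin{itemize}
\item[(a)] there is a polynomial-time $(2+\varepsilon)$-approximation algorithm;
\item[(b)] unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a feasible strategy of time at most $(2-\varepsilon)\OPT+cp$, for any constant $c$.
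\end{itemize}
\end{theorem}

The additive term in (b) shows that the factor $2$ persists on instances that need many rendezvous. In the same setting, we give a polynomial-time approximation scheme (PTAS) for the MLCPR. We also show that, unless $\mathrm{P}=\mathrm{NP}$, no constant ratio is possible for the MTCPR if either the common start or the restriction to trees is dropped. Table~\ref{tab} collects these results.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & MTCPR & MLCPR\\ \hline
Tree, common start & ratio $2+\varepsilon$; hard within $2-\varepsilon$ & ratio $1+\varepsilon$\\
Tree, arbitrary starts & hard within $n^{1-\varepsilon}$ & hard within $n^{1-\varepsilon}$\\
General graph, common start & hard within $\Omega(\log n)$ & not studied here
\end{tabular}
\caption{Results for unit edge lengths. ``Hard'' means NP-hard to approximate.}
\label{tab}
\end{table}

The algorithm of Theorem~\ref{thm:main} cuts the tree into blocks, each of which can be covered with a bounded number of rendezvous. This causes two losses. First, the team can no longer work in several blocks at once. Second, dividing the work inside a block is still NP-hard, and to do it we must hold back a small fraction of the robots. Each loss, bounded on its own, costs a factor of about $2$. The main step, Lemma~\ref{lem:decomp}, shows that a single factor of $2$ pays for both. If many robots work outside the block in which the team meets, then rescheduling their work already frees the robots that we need. If few do, then that work is cheap, and we can afford an additional rendezvous that frees them.

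Except in Section~\ref{sec:other}, all robots start at a vertex $s$, which we take as the root of $T$. The input lists the $k$ robots, so running times may be polynomial in $k$. We may assume that $n\ge2$ and $p\le 2n$. Indeed, if $p\ge 2n$, then one robot can traverse $T$ while the others wait, so both optima are below $2n$ and are attained by strategies of fewer than $2n$ steps.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:scp} solves an auxiliary covering problem used by both algorithms. Section~\ref{sec:length} treats the MLCPR, and Section~\ref{sec:time} proves Theorem~\ref{thm:main}. Section~\ref{sec:other} contains the lower bounds for arbitrary starts and general graphs, and Section~\ref{sec:concl} lists open problems.

\section{Related work}\label{sec:related}

Planning with periodic meetings or periodic connectivity has been studied in robotics \cite{HS,MD}. The closest theoretical work is \cite{AG}, which defines our two problems and uses 3-PARTITION to prove them NP-hard. Our lower bounds on trees start from the same encoding of numbers as pendant paths. Mutzari, Aumann and Kraus \cite{MAK} study teams that must keep an allowed formation at every step. On trees they solve small subtrees separately and splice the solutions, with a running time parameterized by the set of formations. Our algorithm has a similar outline, but the size of the team and the distances between robots are unbounded.

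Without rendezvous, Becker and Paul \cite{BP} give a PTAS for minimizing the longest of $k$ tours that cover a tree from a constant number of depots. If all rendezvous are held at $s$, our problems resemble distance-constrained vehicle routing, in which a tree must be covered by few tours of bounded length. For that problem, Nagarajan and Ravi \cite{NR} give a $2$-approximation. Dufay, Mathieu and Zhou \cite{DMZ} obtain a ratio close to $1.691$ in time polynomial in $n$ and the length bound. The scheme of \cite{BP} attains the optimal number of tours but exceeds the length bound by a factor $1+\varepsilon$. These results do not suffice here. We must keep the length bound exactly, lose only a small fraction of the robots, and handle walks with several different pairs of endpoints.

Section~\ref{sec:scp} proves what we need by combining several known ideas. The decomposition into blocks with two boundary vertices and the reassignment of small pieces follow \cite{BP,MZ}. Our weights are a version of the reduced lengths of \cite{DMZ}, and Lemmas~\ref{lem:exact} and~\ref{lem:portals} adapt lemmas from that paper. We also use linear grouping \cite{FL}, the rounding of basic solutions \cite{KK,LST}, and an averaging over scales in the spirit of the shifting technique \cite{HM}.

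\section{Subtree Covering Problem (SCP)}\label{sec:scp}

We begin with some notation and two technical lemmas. Replace each vertex with more than two children by a path of copies joined by edges of length zero, and distribute its children among the copies. Contracting these edges, or taking preimages under the contraction, preserves distances, lengths of subtrees and covers. Hence in this section $T$ is a rooted tree with $O(n)$ vertices, edge lengths in $\{0,1\}$, and at most two children per vertex.

We write $d(u,v)$ for the distance between two vertices, $l(R)$ for the total length of a subtree $R$, and $\spn{X}$ for the smallest subtree containing a vertex set $X$. The subtree formed by $v$ and its descendants is $T_v$.

A set $B$ of vertices is a \emph{portal set} if it contains the root and is closed under taking lowest common ancestors. Closing a set under this operation at most doubles its size. A \emph{block} of $B$ is a maximal subtree, with at least one edge, in which every portal has degree one. The blocks partition the edges, and there are at most $2|B|$ of them. The top vertex of a block is a portal. A block has at most one further portal, since the lowest common ancestor of two such portals would have degree at least two in it. We write $\partial C$ for the set of portals of a block $C$, and $C^\circ$ for the set of its other, \emph{interior}, vertices.

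\begin{lemma}\label{lem:cut}
Let $f$ be a monotone function on vertex sets with $f(\emptyset)=0$, and let $\Gamma>0$. While possible, choose a lowest remaining vertex $v$ such that the set $X_v$ of remaining vertices of $T_v$ satisfies $f(X_v)>\Gamma$, mark $v$, and delete $X_v$. Let $B$ be a portal set containing the marked vertices. Then every block $C$ satisfies $f(C^\circ)\le\Gamma$, and $C^\circ$ is either contained in one set $X_v$ or disjoint from all of them.
\end{lemma}

\begin{proof}
Deleting the parent edges of the marked vertices splits $T$ into the sets $X_v$ and the set $X$ of vertices left at the end. The set $C^\circ$ is connected and has no marked vertex, so it lies in one of these sets. If it lies in $X$, then $f(C^\circ)\le f(X)\le\Gamma$. If it lies in $X_v$, then it lies in $X_v\cap T_w$ for a child $w$ of $v$, and $f(X_v\cap T_w)\le\Gamma$ by the choice of $v$.
\end{proof}

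A \emph{type} is a triple $(x,y,L)$, where $x$ and $y$ are vertices and $L\ge d(x,y)$ is an integer. A subtree has this type if it contains $x$ and $y$ and has length at most $L$.

\begin{lemma}\label{lem:exact}
Let $m$ be fixed. Given a vertex set $X$ and types $(x_j,y_j,L_j)$, $1\le j\le m$, we can in polynomial time find subtrees $R_1,\dots,R_m$ of these types that cover $X$, or decide that there are none.
\end{lemma}

\begin{proof}
Use dynamic programming from the leaves. A state at $v$ specifies, for each $j$, the length of $R_j\cap T_v$ and whether $R_j$ contains $v$, lies strictly below $v$, or avoids $T_v$. We keep the states that can be realized with $X\cap T_v$ covered and with $\{x_j,y_j\}\cap T_v\subseteq R_j$ for all $j$. There are $O(n)^m$ states, and those at $v$ are obtained by combining those at its children.
\end{proof}

\begin{problem}[SCP]
Given $T$, types $(x_i,y_i,L_i)$ and nonnegative integers $k_i$, $1\le i\le q$, cover the vertices of $T$ using $k_i$ subtrees of type $i$ for each $i$.
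\end{problem}

Let $N=\sum_i k_i$. In a family of subtrees we label each member with one type that it has. If $n_i$ members have label $i$, the \emph{excess} of the family is $\sum_i\max\{0,n_i-k_i\}$.

\begin{theorem}\label{thm:scp}
For fixed $q$ and $\delta>0$, there is an algorithm, polynomial in $n$ and $N$, that either finds a cover of excess at most $\delta N$ or correctly reports that the SCP instance has no solution.
\end{theorem}

The rest of this section proves the theorem. We analyze the algorithm on a solvable instance. If it finds no cover of the required excess, it reports that there is no solution.

Let $g\ge2$ be a large integer depending on $\delta$, and put
\[
J=g^2,\qquad \Gamma_j=28q\,g^{3j}\quad(1\le j\le J+1).
\]
If $N<12q\Gamma_{J+1}$, Lemma~\ref{lem:exact} solves the instance exactly, so assume $N\ge12q\Gamma_{J+1}$. We shall obtain excess $O(N/g)$, which is at most $\delta N$ for large $g$. In the counting estimates of this section, $O(\cdot)$ hides only absolute constants.

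\subsection{Slots and pieces}

Let $B$ be a portal set containing all $x_i$ and $y_i$. An \emph{anchor} is a pair $(C,A)$, where $C$ is a block and $\emptyset\ne A\subseteq\partial C$. There are at most $6|B|$ anchors. A \emph{slot} $(C,A,z)$ is an anchor together with an integer \emph{size} $z\ge 0$. A \emph{piece} for this slot is a subtree of $C$ that contains $A$ and has length at most $l(\spn A)+z$. A multiset of slots $(C_j,A_j,z_j)$ \emph{fits} type $i$ if
\[
l\Big(\Big\langle\{x_i,y_i\}\cup\bigcup_jA_j\Big\rangle\Big)+\sum_jz_j\le L_i .
\]
We may assume $L_i\le n$, so only sizes up to $n$ matter. Removing slots preserves fitting. Two facts relate slots to subtrees.

\begin{itemize}
\item[(S1)] If some slots fit type $i$, then any choice of pieces for them is contained in a subtree of type $i$. Indeed, add the pieces to the subtree in the displayed inequality. Each piece increases the length by at most the size of its slot.

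\item[(S2)] Let $R$ have type $i$. For each block $C$ in which $R$ has an edge, the set $A=R\cap\partial C$ is nonempty, and $R\cap C$ is a piece for the slot $(C,A,l(R\cap C)-l(\spn A))$. These are the \emph{slots of $R$}, and they fit type $i$. Indeed, the edges of $\spn{R\cap B}$ in $C$ are those of $\spn A$, so $l(R)$ equals $l(\spn{R\cap B})$ plus the sum of the sizes.
\end{itemize}

Consider a slot $(C,A,z)$ labeled with a type $i$ that it fits. Its \emph{class} is the pair formed by its label and its anchor. Its \emph{weight} is
\[
\frac{z}{L_i-l(\spn{\{x_i,y_i\}\cup A})},
\]
taken to be $0$ when $z=0$. There are at most $6q|B|$ classes.

\begin{itemize}
\item[(S3)] Slots labeled $i$ that together fit type $i$ have total weight at most $1$, because each denominator is at least the sum of their sizes.

\item[(S4)] Labeled slots of total weight $w$ can be divided into at most $2w+6q|B|$ groups, each lying in one class and fitting the type of that class. Indeed, slots of one class fit if their total weight is at most $1$. Start from singletons, and merge two groups of the same class whenever both have weight at most $1/2$.
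\end{itemize}

Let $f(X)$ be the least number of subtrees, of any of the $q$ types, that cover $X$. This function is monotone and subadditive, and it equals $1$ on single vertices. For constant $\Gamma$, Lemma~\ref{lem:exact} decides whether $f(X)\le\Gamma$ and finds a corresponding cover.

\begin{lemma}\label{lem:portals}
In polynomial time we can find portal sets $B_1\supseteq\dots\supseteq B_{J+1}$, each containing all $x_i$ and $y_i$, such that $|B_j|\le36N/\Gamma_j$ and $f(C^\circ)\le\Gamma_j$ for every block $C$ of $B_j$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cut} with $\Gamma=\Gamma_j$, and suppose that $m$ vertices are marked. Add the root and all $x_i,y_i$, and close under lowest common ancestors. The resulting portal set $B'_j$ has at most $2m+6q$ vertices.

By (S3), the slots of the $N$ subtrees of a solution have total weight at most $N$. By (S4) and (S1), it follows that $\sum_Cf(C^\circ)\le2N+6q|B'_j|$. The sets $X_v$ are disjoint unions of portals and interiors of blocks. Hence
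\[
\Gamma_jm\le|B'_j|+\sum_Cf(C^\circ)\le2N+7q|B'_j|.
\]
Thus $\Gamma_j|B'_j|\le4N+14q|B'_j|+6q\Gamma_j$. Since $\Gamma_j\ge28q$, this gives $|B'_j|\le8N/\Gamma_j+12q\le9N/\Gamma_j$.

Let $B_j$ be the closure of $B'_j\cup\dots\cup B'_{J+1}$. Summing a geometric series gives $|B_j|\le36N/\Gamma_j$. Adding portals only shrinks the interiors of blocks.
\end{proof}

\subsection{A structured cover}

We call the blocks of $B_j$ the blocks of \emph{level} $j$. For a block $C$ of any level, let $U(C)=V(C)\setminus B_1$. At each level these sets partition $V(T)\setminus B_1$. In an \emph{assigned family} of subtrees, every vertex outside $B_1$ is assigned to one member that contains it. A member \emph{serves} $C$ if it is assigned a vertex of $U(C)$.

\begin{lemma}\label{lem:few}
There is an assigned family with $N+O(N/g)$ members and excess $O(N/g)$ in which every member serves at most $g$ blocks of level $1$.
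\end{lemma}

\begin{proof}
Take the slots of the $N$ subtrees of a solution with respect to $B_1$, together with their pieces. Call a slot \emph{tiny} if its weight is less than $1/g$. In each class, group the tiny slots into \emph{bundles} of weight in $[1/g,2/g)$, leaving a remainder of weight less than $1/g$. Give the pieces of each remainder to a new subtree. Regard a bundle $b$ as one slot, whose size $z_b>0$ is the sum of the sizes of its members and whose piece is the union of their pieces.

Let $Z_R$ be the total size of the tiny slots of an original subtree $R$. Introduce a variable $\xi_{b,R}\ge0$ whenever $R$ contributed a slot to $b$, and consider the system
\[
\sum_R\xi_{b,R}=1\quad\text{for each }b,\qquad\qquad\sum_bz_b\,\xi_{b,R}\le Z_R\quad\text{for each }R.
\]
It is feasible: take $\xi_{b,R}$ to be the fraction of $z_b$ contributed by $R$. In a basic solution, the number of positive variables is at most the number of bundles plus $N$. Hence at most $N$ bundles have more than one positive variable. These bundles have total weight at most $2N/g$. By (S4), we can give them to at most $4N/g+6q|B_1|$ new subtrees, each receiving pieces from a single block.

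Give every other bundle $b$ to the subtree $R$ with $\xi_{b,R}=1$. Let $R$ also keep its slots that are not tiny. The slots now held by $R$ fit its type, since no new anchor appears and the total size has not grown. Each has weight at least $1/g$, so by (S3) there are at most $g$ of them. Rebuild $R$ from their pieces using (S1).

Finally, assign each vertex outside $B_1$ to the holder of a piece containing it. The number of new subtrees is at most $4N/g+12q|B_1|=O(N/g)$.
\end{proof}

\begin{lemma}\label{lem:level}
There are a level $j\le J$ and an assigned family with $N+O(N/g)$ members and excess $O(N/g)$ such that
\begin{itemize}
\item[(a)] every member serves at most $g$ blocks of level $j$, and these lie in distinct blocks of level $j+1$;
\item[(b)] every block of level $j$ is served by at most $M=g^2\Gamma_j$ members.
\end{itemize}
\end{lemma}

\begin{proof}
Start with the family of Lemma~\ref{lem:few}. Let $I_j$ be the number of pairs $(R,C)$ in which $R$ serves the block $C$ of level $j$. Then $I_1=O(gN)$ and $I_1\ge\dots\ge I_{J+1}\ge0$. Since $J=g^2$, some $j\le J$ has $I_j-I_{j+1}=O(N/g)$.

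Suppose that $R$ serves several blocks of level $j$ inside one block of level $j+1$. Let it keep one of them, and for each of the others reassign its vertices in that block to a new copy of $R$. Doing this everywhere adds $I_j-I_{j+1}$ members, establishes (a), and leaves $I_j$ unchanged.

At most $I_j/M=O(N/(g\Gamma_j))$ blocks $C$ of level $j$ violate (b). For each of them, reassign $U(C)$ to at most $\Gamma_j$ new subtrees, which is possible because $f(C^\circ)\le\Gamma_j$. This adds $O(N/g)$ members and preserves (a).
\end{proof}

\subsection{The linear program}

\begin{proof}[Proof of Theorem~\ref{thm:scp}]
Let $n_i$ be the number of members of type $i$ in the family of Lemma~\ref{lem:level}. For large $g$ we have $\sum_in_i\le2N$. The algorithm tries all values of $j,n_1,\dots,n_q$, and we analyze the correct choice. Call the blocks of level $j$ \emph{small} and those of level $j+1$ \emph{large}. From now on, slots refer to $B_{j+1}$.

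A \emph{plan} is a type together with a multiset of at most $g$ slots that fits it. Let $c$ be a small block inside a large block $C$. A \emph{pattern} for $c$ is a multiset of at most $M$ slots in $C$, each of which fits some type on its own, such that some choice of pieces for these slots covers $U(c)$. There are polynomially many plans and patterns. We can list the patterns, with their pieces, by Lemma~\ref{lem:exact}.

Introduce nonnegative variables $X_{c,\pi}$ for the patterns $\pi$ of $c$, and $Y_\varphi$ for the plans $\varphi$. Writing $\pi(\sigma)$ and $\varphi(\sigma)$ for the multiplicities of a slot $\sigma$, impose
\begin{align}
\sum_\pi X_{c,\pi}&=1&&\text{for each small block }c,\label{eq:one}\\
\sum_{\varphi\text{ of type }i}Y_\varphi&=n_i&&\text{for each type }i,\label{eq:two}\\
\sum_{c,\pi}\pi(\sigma)X_{c,\pi}&=\sum_\varphi\varphi(\sigma)Y_\varphi&&\text{for each slot }\sigma.\label{eq:three}
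\end{align}
We call the two sides of \eqref{eq:three} the \emph{demand} and the \emph{supply} of $\sigma$.

This system is feasible. Whenever a member $R$ of the family serves $c\subseteq C$, put the slot of $R$ in $C$ into both the plan of $R$ and the pattern of $c$. By Lemma~\ref{lem:level}(a), no slot of $R$ is used twice, so (S2) shows that we obtain plans. By Lemma~\ref{lem:level}(b) we obtain patterns.

Compute any solution. Its total demand is at most $2gN$. For each anchor, divide the sizes into \emph{intervals}: start from singletons, and merge two adjacent intervals whenever their combined demand is at most $M$. Each resulting interval is a singleton or has demand at most $M$. Any two adjacent intervals have combined demand greater than $M$, so the number $K$ of intervals over all anchors satisfies
\[
K\le\frac{4gN}{M}+6|B_{j+1}|=O\Big(\frac{N}{g\Gamma_j}\Big).
\]
Replace \eqref{eq:three} by $2K$ equations that fix the total demand and the total supply of each interval at their present common value. Compute a basic solution of the new system.

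Call a small block \emph{decided} if exactly one of its variables is positive. Every small block has a positive variable by \eqref{eq:one}, and there are only $q+2K$ other equations. Therefore the number of undecided blocks plus the number of positive variables $Y_\varphi$ is at most $q+2K=O(N/(g\Gamma_j))$.

Cover $U(c)$ with at most $\Gamma_j$ new subtrees for every undecided block $c$. Take $\lceil Y_\varphi\rceil$ copies of each plan $\varphi$. These two steps add $O(N/g)$ to the excess. Call the slots in the chosen patterns of the decided blocks \emph{requests}, and the slots in the copies of plans \emph{offers}. Each interval has at least as many offers as requests, and an interval that is not a singleton has at most $M$ requests. Hence, for every anchor and every $z$,
\[
\#\{\text{requests of size}\ge z\}\le\#\{\text{offers of size}\ge z\}+M .
\]
For each anchor, remove the $M$ largest requests, or all of them if there are fewer. Give the piece of each removed request to a new subtree. This adds at most $6|B_{j+1}|M=O(N/g)$ subtrees.

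In sorted order, the remaining requests can be matched to distinct offers with the same anchor and at least the same size. The piece of a request is also a piece for its offer. By (S1), each copy of a plan yields a subtree of its type containing the pieces matched to it. All vertices outside $B_1$ are now covered, and $|B_1|=O(N/g)$ further subtrees cover $B_1$. The total excess is $O(N/g)$.
\end{proof}

\section{Minimum Length Covering Problem with Rendezvous (MLCPR)}\label{sec:length}

Waiting does not add to the length of a strategy. As a result, the movement of the team can be separated from the remaining work. In this section $T$ is the original tree with unit edges.

A \emph{tour at $v$} is a subtree $Q$ containing $v$ whose \emph{cost} $2l(Q)$ is at most $p$. For a vertex $w$ with parent $v$, the \emph{branch} of $w$ is $T_w$ together with the edge $vw$. Let $G(w)$ be the least total cost of tours at $v$ that lie in this branch and cover it, with $G(w)=\infty$ if there are no such tours.

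\begin{lemma}\label{lem:length}
The minimum length of a feasible strategy is the minimum of
\begin{equation}\label{eq:length}
k\big(2l(H)-d(s,s')\big)+\sum_{w\notin H,\ \mathrm{parent}(w)\in H}G(w)
\end{equation}
over all subtrees $H$ containing $s$ and all vertices $s'$ of $H$.
\end{lemma}

\begin{proof}
Given $H$ and $s'$, the team traverses $H$ together, from $s$ to $s'$. At each vertex, one robot performs the required tours in succession while the others wait. This strategy is feasible and has length \eqref{eq:length}.

Conversely, given a feasible strategy, let $H$ be the smallest subtree containing $s$ and all rendezvous vertices, and let $s'$ be the final vertex. Each robot walks at least $2l(H)-d(s,s')$ inside $H$. Let $w\notin H$ have its parent $v$ in $H$. No rendezvous takes place in $T_w$, so every excursion from $v$ into $T_w$ returns to $v$ within $p$ steps. These excursions trace tours that cover the branch, so their total length is at least $G(w)$.
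\end{proof}

\begin{theorem}
The MLCPR on trees with unit edge lengths and a common starting vertex has a PTAS.
\end{theorem}

\begin{proof}
We first approximate $G=G(w)$, assuming that it is finite. If the whole branch is a tour, then $G$ is its cost. Otherwise $G>p$. Take an optimal family with the least number $N$ of tours. Then $N\le n$, and at most one tour has cost at most $p/2$, since two such tours could be merged. Thus $N\le2G/p+1\le3G/p$.

Let $q=\lceil6/\varepsilon\rceil$, and use the types $(v,v,\lfloor ip/(2q)\rfloor)$ for $1\le i\le q$. Try all values of the number $k_i$ of optimal tours with cost in $((i-1)p/q,\,ip/q]$, and apply Theorem~\ref{thm:scp} to the branch with $\delta=1/q$. The cheapest cover found has cost
\[
\widetilde G(w)\le G+Np/q+\delta Np\le(1+\varepsilon)G .
\]
If no cover is found, put $\widetilde G(w)=\infty$.

It remains to minimize \eqref{eq:length} with $\widetilde G$ in place of $G$. Let $F_0(v)$ be the least cost in $T_v$ when the team starts and ends at $v$, and let $F_1(v)$ be the least cost when it may end anywhere in $T_v$. Put $E(w)=\min\{\widetilde G(w),\,2k+F_0(w)\}$. With $w$ and $w'$ ranging over the children of $v$,
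\[
F_0(v)=\sum_wE(w),\qquad F_1(v)=\min\Big\{F_0(v),\ \min_w\Big(k+F_1(w)+\sum_{w'\ne w}E(w')\Big)\Big\}.
\]
By Lemma~\ref{lem:length}, the strategy corresponding to $F_1(s)$ is within a factor $1+\varepsilon$ of optimal.
\end{proof}

\section{Minimum Time Covering Problem with Rendezvous (MTCPR)}\label{sec:time}

We describe a strategy by what happens between its rendezvous. The shortest walk from $x$ to $y$ that traverses a subtree $R$ containing them has length $2l(R)-d(x,y)$. Accordingly, a \emph{round} for $k$ robots consists of two \emph{ends} $x$ and $y$, an integer \emph{duration} $\tau\le p$, and subtrees $R_1,\dots,R_k$ containing $x$ and $y$ such that
\[
2l(R_j)-d(x,y)\le\tau\qquad(1\le j\le k).
\]
The \emph{slack} of the round is $e=\tau-d(x,y)$. The inequality says that twice the length of $R_j$ outside the path from $x$ to $y$ is at most $e$.

A \emph{schedule} is a sequence of rounds, each starting where the previous one ends. Its time is the sum of the durations, and it covers the vertices of all its subtrees. Feasible strategies correspond to schedules that start at $s$ and cover $T$. We use three simple facts.

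\begin{itemize}
\item[(R1)] A round can be performed in reverse. The team can also move together along any path, in time equal to its length.
\item[(R2)] Consecutive rounds of total duration at most $p$ can be merged. Hence a schedule of time $t$ may be assumed to have at most $2t/p+1$ rounds.
\item[(R3)] A vertex covered in a round is within distance $p/2$ of one of its ends.
\end{itemize}

For the algorithm we make $T$ binary, as in Section~\ref{sec:scp}; this does not change the optimum. For a subtree $C$ and vertices $a,b$ of $C$, let $\OPT_k(C,a,b)$ be the least time of a schedule for $k$ robots that stays in $C$, goes from $a$ to $b$, and covers $C$. Fix an integer $\Gamma\ge4$, and put
\[
\eta=1/\Gamma,\qquad h=\lfloor\eta k\rfloor,\qquad k'=k-h .
\]
We shall plan for $k'$ robots and keep $h$ robots in reserve. The value $h=0$ is allowed throughout.

\subsection{Keeping robots in reserve}

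One additional rendezvous always frees enough robots.

\begin{lemma}\label{lem:split}
A round for $k$ robots from $x$ to $y$ with slack $e$ can be replaced by two consecutive rounds for $k'$ robots that go from $x$ to $y$, cover the same vertices, and have total duration $d(x,y)+2e$.
\end{lemma}

\begin{proof}
Order the vertices of the path $P$ from $x$ to $y$. For $v\in P$, the \emph{load} of robot $j$ at $v$ is twice the length of the part of $R_j$ that hangs from $P$ at $v$. The loads of each robot add up to at most $e$. Choose $m_j\in P$ so that the load of robot $j$ strictly before $m_j$ and its load strictly after $m_j$ are both at most $e/2$. Number the robots in the order of the vertices $m_j$ along $P$, and let $m=m_{\lceil k/2\rceil}$.

Use a round from $x$ to $m$ and a round from $m$ to $y$, both with slack $e$. Neither is longer than the original round. Parts hanging before $m$ go to the first round, and parts hanging after $m$ go to the second. The part of $R_j$ hanging at $m$ goes to the first round if $j\le\lceil k/2\rceil$, and to the second otherwise.

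The robots with $j>\lceil k/2\rceil$ have load at most $e/2$ in the first round. The others have load at most $e/2$ in the second. One robot can do the work of two such robots, so in each round we can free $\lfloor k/4\rfloor\ge h$ robots.
\end{proof}

For schedules with few rounds, the reserve absorbs the excess in Theorem~\ref{thm:scp}.

\begin{lemma}\label{lem:local}
Let $\Lambda$ be a fixed positive integer. There is a polynomial-time algorithm that, given $C$, $a$ and $b$, either fails or returns a schedule for $k$ robots from $a$ to $b$ covering $C$. If $\OPT_{k'}(C,a,b)\le\Lambda p$, it returns a schedule of time at most $\OPT_{k'}(C,a,b)$.
\end{lemma}

\begin{proof}
By (R2), it suffices to consider schedules for $k'$ robots with $q\le2\Lambda+1$ rounds. Try all sequences of ends $a=v_0,\dots,v_q=b$ and all durations with $d(v_{i-1},v_i)\le\tau_i\le p$. The subtrees allowed in round $i$ are those of type
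\[
\big(v_{i-1},\,v_i,\,\lfloor(\tau_i+d(v_{i-1},v_i))/2\rfloor\big).
\]
Apply Theorem~\ref{thm:scp} to $C$ with $k_i=k'$ and $\delta=\eta/q$. The excess of a returned cover is an integer not exceeding $\eta k'$, so it is at most $h$. Thus each round needs at most $k$ robots. Unused robots follow the path between its ends. Return the shortest schedule found.
\end{proof}

\subsection{Cutting an optimal schedule into blocks}

Fix an optimal schedule for $k$ robots. Let $t^*$ be its time and $s'$ its final vertex, and assume that it has at most $2t^*/p+1$ rounds. The union of its subtrees is connected and contains all vertices, so it contains all edges.

Give each vertex $v$ the mass
\[
\mu(v)=\#\{\text{rounds with an end at }v\}+\frac1{kp}\sum_R\big(\text{length of the edges of $R$ incident to $v$}\big),
\]
where $R$ ranges over the $k$ subtrees of every round. Extend $\mu$ additively to sets. Since a subtree of a round of duration $\tau$ has length at most $\tau$,
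\begin{equation}\label{eq:mass}
\mu(V(T))\le2(2t^*/p+1)+2t^*/p=6t^*/p+2 .
\end{equation}

Let $B$ be a portal set containing $s'$. For a block $C$, let $a_C$ and $b_C$ be the vertices at which the paths from $s$ and from $s'$, respectively, first meet $C$. Thus $a_C$ is the top portal. The vertex $b_C$ is the lower portal if $C$ contains an edge of the path from $s$ to $s'$, and $b_C=a_C$ otherwise.

\begin{lemma}\label{lem:decomp}
For every portal set $B$ containing $s'$:
\begin{itemize}
\item[(a)] $\displaystyle\sum_C\OPT_{k'}(C,a_C,b_C)\le(2+4\eta)t^*+12p|B|$;
\item[(b)] $\OPT_{k'}(C,a_C,b_C)\le(3\mu(C^\circ)+6)p$ for every block $C$.
\end{itemize}
\end{lemma}

\begin{proof}
We distribute the work of each round among the blocks. A block may receive rounds for $k'$ robots, joint moves of the team, and tours at its portals. The \emph{price} of a round or a move is its duration. The price of a tour is its cost divided by $k'$. We first bound the prices, and then assemble a schedule in each block.

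\medskip\noindent\emph{The path of a round.}
Consider a round with ends $x,y$, duration $\tau$ and slack $e$. Let $P$ be the path from $x$ to $y$, and let $d=l(P)$, so that $\tau=d+e$. If an end is interior to a block, the intersection of $P$ with that block is an \emph{end segment}; it may be a single vertex. If both ends are interior to the same block, then $P$ is the only end segment. So there are at most two end segments, and they lie in different blocks. The rest of $P$ consists of \emph{crossings}, that is, paths joining the two portals of a block.

If there is an end segment, choose a longest one. Call it the \emph{home segment}, and call its block the \emph{home block}. Let $d_1$ be its length and $d_2$ the length of the other end segment, where a missing segment has length $0$. Then
\[
d_2\le d_1\qquad\text{and}\qquad d_1+d_2\le d .
\]
If the other end segment exists, its block receives a joint move along it, of price $d_2$.

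\medskip\noindent\emph{Work outside the home block.}
Let $D$ be a block other than the home block in which $R_j$ has an edge. The subtree $R_j\cap D$ contains a portal of $D$, because some end of the round is not interior to $D$. There are three possibilities.
\begin{itemize}
\item If $P$ has no edge in $D$, then $R_j\cap D$ is a tour of cost at most $e\le p$.
\item If $P\cap D$ is an end segment, then $R_j\cap D$ is a tour of cost at most $2d_2+e\le\tau\le p$.
\item If $P\cap D$ is a crossing, delete one of its edges so that both remaining parts have length at most $d/2$. This splits $R_j\cap D$ into two tours, one at each portal, each of cost at most $d+e\le p$.
\end{itemize}
The block $D$ receives these tours. Let $o_j\le e$ be twice the length of the part of $R_j$ that lies neither on $P$ nor in the home block. The tours obtained from $R_j$ have total cost at most
\begin{equation}\label{eq:out}
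2(d-d_1)+o_j .
\end{equation}
If there is no home block, the whole round has now been distributed, at a price of at most $(k/k')\,2\tau$.

\medskip\noindent\emph{Work inside the home block.}
Let $C$ be the home block. The subtrees $R_j\cap C$ form a round for $k$ robots with slack $e$ between the endpoints of the home segment. We must free $h$ robots from this \emph{home round}.

Call robot $j$ \emph{far} if $o_j>d_1-d_2$. A far robot has $o_j>0$, so $R_j\cap C$ contains a portal of $C$. Moreover,
\[
2l(R_j\cap C)\le2d_1+e-o_j<d_1+d_2+e\le\tau ,
\]
so $R_j\cap C$ is a tour at that portal.

\begin{enumerate}
\item \emph{At least $h$ robots are far.}

The block $C$ receives the subtrees $R_j\cap C$ of $h$ far robots as tours, and it receives the home round for the other $k'$ robots. By \eqref{eq:out} and $o_j\le e$, the total price arising from the original round is at most
\[
(d_1+e)+d_2+\frac k{k'}\big(2(d-d_1)+e+\eta\tau\big)\le\frac k{k'}\big(2d+2e+d_2-d_1+\eta\tau\big)\le\frac k{k'}(2+\eta)\tau .
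\]

\item \emph{Fewer than $h$ robots are far.}

Apply Lemma~\ref{lem:split} to the home round. The block $C$ receives the two resulting rounds, of total duration $d_1+2e$. In this case $\sum_jo_j\le k(d_1-d_2)+he$. By \eqref{eq:out}, the total price is at most
\[
(d_1+2e)+d_2+\frac k{k'}\big(2(d-d_1)+d_1-d_2+\eta e\big)\le\frac k{k'}\big(2d+2e+\eta e\big)\le\frac k{k'}(2+\eta)\tau .
\]
\end{enumerate}
Since $k/k'\le1/(1-\eta)$ and $\eta\le1/4$, the total price over all rounds is at most $(2+4\eta)t^*$.

\medskip\noindent\emph{Assembling a block.}
Now let $C$ be any block. What it has received covers all its vertices, since each of its edges belongs to a subtree of the optimal schedule. We claim that
\begin{equation}\label{eq:assemble}
\OPT_{k'}(C,a_C,b_C)\le(\text{total price received by }C)+6p .
\end{equation}

The paths $P$ of all rounds form a walk from $s$ to $s'$. Project each vertex of $T$ to the vertex at which the path from it first meets $C$. The walk projects to a walk in $C$ from $a_C$ to $b_C$, which consists of the end segments and crossings that lie in $C$. Form a multigraph containing the vertex $a_C$, with one edge joining the endpoints of each of these end segments and crossings. Loops are allowed. This multigraph has an Euler trail from $a_C$ to $b_C$, and the projection of every end of a round is one of its vertices.

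The crossings are parallel edges. Delete them in pairs while more than two remain. Connectivity and the parities of the degrees are unchanged, so there is still an Euler trail from $a_C$ to $b_C$ through all vertices of the multigraph. Follow this trail. On an end segment, perform the rounds or the move received for it, reversed if necessary by (R1). On a crossing, move the team together. A crossing is part of the path of a round, so it has length at most $p$. The crossings therefore add at most $2p$.

It remains to perform the tours. Let $b$ be a portal of $C$ at which there is a tour. The vertex $b$ is covered in some round of the optimal schedule, so by (R3) it is within distance $p/2$ of an end of that round. The projection of this end is at least as close to $b$, and the team meets there while following the trail. Insert a joint move to $b$ and back, which takes time at most $p$.

At $b$, sort the tours by decreasing cost and perform them in batches of $k'$, one round per batch. The first batch takes time at most $p$. Each later batch takes at most the average cost of the preceding one. Hence all batches together take at most $p$ plus the total price of these tours. Since $C$ has at most two portals, \eqref{eq:assemble} follows. Summing it over the at most $2|B|$ blocks proves (a).

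\medskip
For (b), if $C^\circ$ is empty, then $C$ is a single edge and can be covered in time at most $2$. Otherwise every edge of $C$ is incident to $C^\circ$. The block receives rounds or a move only from rounds with an end in $C^\circ$, at a price of at most $2p$ from each. Its tours have total price at most
\[
\frac2{k'}\sum_Rl(R\cap C)\le\frac3k\sum_Rl(R\cap C).
\]
Hence the total price received by $C$ is at most $3p\,\mu(C^\circ)$, and (b) follows from \eqref{eq:assemble}.
\end{proof}

\subsection{The approximation algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Gamma=\max\{4,\lceil284/\varepsilon\rceil\}$ and $\Lambda=3\Gamma+6$. For each vertex $s'$, the algorithm tries to compute two schedules from $s$ to $s'$. It returns the best schedule found.

The first schedule is obtained by applying Lemma~\ref{lem:local} to $(T,s,s')$.

For the second, consider a portal set containing $s'$. For each block $C$, let $c(C)$ be $p$ plus the time of the schedule that Lemma~\ref{lem:local} returns for $(C,a_C,b_C)$, with $c(C)=\infty$ if it fails. If all these values are finite, the schedules combine into one of time at most $\sum_Cc(C)$, as follows. Concatenate the schedules of the blocks along the path from $s$ to $s'$. Then take the other blocks from the top down. For such a block $C$, the vertex $a_C=b_C$ is $s$ or is already covered. By (R3), it is within distance $p/2$ of a vertex at which the team meets. There we insert a joint move to $a_C$, the schedule of $C$, and a joint move back.

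We find a portal set that minimizes $\sum_Cc(C)$ by dynamic programming. Let $v$ be a portal and $w$ a child of $v$. The block containing the edge $vw$ is either the whole branch $C_w$ of $w$, or the block $C_{w,u}$ obtained from it by choosing a lower portal $u\in T_w$ and deleting the proper descendants of $u$. There are $O(n^2)$ such candidates. Give cost $\infty$ to those having $s'$ as an interior vertex. The least total cost below a portal $v$ satisfies
\[
F(v)=\sum_{w\text{ child of }v}\min\Big\{c(C_w),\ \min_{u\in T_w}\big(c(C_{w,u})+F(u)\big)\Big\}.
\]
The second schedule is the one corresponding to $F(s)$. The whole algorithm runs in polynomial time.

To analyze it, let $s'$ be the final vertex of the optimal schedule fixed above. Suppose first that $t^*\le\Gamma p$. Applying Lemma~\ref{lem:split} to each round gives $\OPT_{k'}(T,s,s')\le2t^*\le\Lambda p$. So the first schedule has time at most $2t^*$.

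Suppose now that $t^*>\Gamma p$. By \eqref{eq:mass}, $\mu(V(T))\le8t^*/p$. Lemma~\ref{lem:cut} with $f=\mu$ marks at most $8t^*/(\Gamma p)$ vertices. Adding $s$ and $s'$ and closing under lowest common ancestors gives a portal set $B$ with
\[
|B|\le\frac{16t^*}{\Gamma p}+4\le\frac{20\eta t^*}{p},\qquad\mu(C^\circ)\le\Gamma\ \text{ for every block }C .
\]
By Lemma~\ref{lem:decomp}(b), the guarantee of Lemma~\ref{lem:local} applies to every block of $B$. Lemma~\ref{lem:decomp}(a) then gives
\[
F(s)\le(2+4\eta)t^*+12p|B|+2p|B|\le(2+284\eta)t^*\le(2+\varepsilon)t^* .\qedhere
\]
\end{proof}

\subsection{A matching lower bound}

We reduce from the following problem, which is NP-complete even when its numbers are written in unary \cite{GJ}.

\begin{problem}[3-PARTITION]
The input consists of positive integers $\beta,a_1,\dots,a_{3m}$, with $\beta/4<a_i<\beta/2$ and $\sum_ia_i=m\beta$. Decide whether the numbers $a_i$ can be divided into $m$ groups, each of sum $\beta$.
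\end{problem}

A \emph{leg} attached at a vertex $o$ consists of a path of length $\lambda$ from $o$ to a new vertex, the \emph{hub}, together with $3m$ paths of lengths $a_1,\dots,a_{3m}$ starting at the hub. The leaf of the $i$-th path has \emph{value} $a_i$. If the instance has no partition, then the leaves of a leg cannot be covered by $m$ sets, each of total value at most $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\nu\ge2$ be an integer constant, to be chosen later, and put
\[
\lambda=\nu\beta,\qquad p=2\lambda+2\beta,\qquad\kappa=(4\nu+2)(m+1),\qquad k=\kappa m .
\]
Take a path through \emph{centers} $s=o_1,\dots,o_\nu$, with distance $5\beta$ between consecutive centers. Attach $\kappa$ legs at each center. The instance has polynomial size.

If a partition exists, one round at a center covers all its legs, with $m$ robots in each leg. Hence $\OPT\le\nu(p+5\beta)=\nu(2\nu+7)\beta$.

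Suppose that no partition exists. We claim that $\OPT\ge4\lambda\nu=4\nu^2\beta$. Otherwise, by (R2), there is a schedule of time less than $4\lambda\nu$ with at most $4\nu+1$ rounds. Call a leg \emph{free} if none of its vertices, apart from its center, is an end of a round. Each center has at least $\kappa-4\nu-1$ free legs.

Suppose that, in a round from $x$ to $y$, a robot reaches the hub of a free leg at $o_i$ and visits leaves of total value $a$ in this leg. Its walk in that round has length at least
\[
d(x,o_i)+2\lambda+2a+d(o_i,y).
\]
Consequently the round lasts at least $2\lambda$, we have $a\le\beta$, and $d(x,o_i)\le2\beta$. The last inequality holds for at most one center, so a round reaches hubs of free legs at only one center. Since $4\lambda>p$, no robot reaches the hubs of two free legs in the same round.

Every free leg needs at least $m+1$ such visits. So each center needs at least
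\[
(\kappa-4\nu-1)(m+1)>\kappa m=k
\]
visits, and therefore at least two rounds. Altogether there are at least $2\nu$ rounds of duration at least $2\lambda$. This contradiction proves the claim.

Choose $\nu$ so large that $(2-\varepsilon)\nu(2\nu+7)+c(2\nu+2)<4\nu^2$. An algorithm with the guarantee in (b) would then return a strategy of time less than $4\nu^2\beta$ exactly when a partition exists.
\end{proof}

\section{Arbitrary Starting Vertices and General Graphs}\label{sec:other}

We finish by showing that the common start and the restriction to trees are both needed in Theorem~\ref{thm:main}(a).

\begin{theorem}
If the robots may start at different vertices of the tree, then for every fixed $\varepsilon>0$ it is NP-hard to approximate the MTCPR or the MLCPR within $n^{1-\varepsilon}$. This holds even when a feasible strategy is known to exist.
\end{theorem}

\begin{proof}
Given an instance of 3-PARTITION, attach $\kappa$ legs with $\lambda=4\beta$ at a vertex $o$. Place $m$ robots at each hub, so that $k=\kappa m$, and let $p=6\beta$. A feasible strategy exists, since the robots can meet at $o$ and then move together. If a partition exists, they can cover their own legs and meet at $o$, with time $6\beta$ and length $6k\beta$.

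Suppose that no partition exists, and consider any feasible strategy. For at least $\kappa-1$ legs, the first rendezvous takes place at $o$ or outside the leg. Consider such a leg. No robot from another leg reaches its hub within $p$ steps, because $2\lambda>p$. Each of its own $m$ robots must reach $o$ by the first rendezvous, and so visits leaves of total value at most $\beta$ in this leg before then. Hence one of its leaves is first visited later.

By (R3), some rendezvous takes place within distance $3\beta$ of this leaf. That rendezvous is inside the leg, at distance more than $\beta$ from $o$. Every robot must attend it. Thus the time is at least $(\kappa-1)\beta$, and the length is at least $k(\kappa-1)\beta$.

For both objectives the gap is $(\kappa-1)/6$, while $n=1+\kappa(m+4)\beta$. Taking $\kappa$ to be a sufficiently large fixed power of $(m+4)\beta$ makes the gap exceed $n^{1-\varepsilon}$.
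\end{proof}

\begin{theorem}
There is a constant $c_0>0$ such that, on connected graphs with unit edge lengths, it is NP-hard to approximate the MTCPR within $c_0\log n$. This holds even with a common starting vertex and $p=2$.
\end{theorem}

\begin{proof}
SET COVER is NP-hard to approximate within a positive constant times the logarithm of the instance size \cite{DS}. Given an instance, form a clique on $s$ and the sets, and join each element to the sets containing it. Let $k$ be the number of elements.

A cover by $r$ sets gives a strategy of time $3r$. For each chosen set, the team moves to its vertex and then visits all its elements in two steps.

Conversely, consider a feasible strategy of time $t$. Since $p=2$, every element is within distance $1$ of a rendezvous vertex. That vertex is the element itself or a set containing it. There are at most $t$ rendezvous after the start, so we obtain a cover by at most $t$ sets. An $\alpha$-approximation for the MTCPR therefore gives a $3\alpha$-approximation for SET COVER.
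\end{proof}

\section{Conclusions}\label{sec:concl}

For a team that starts at one vertex of a tree with unit edges, periodic rendezvous separate the two objectives of \cite{AG}. The length can be approximated arbitrarily well. The approximation threshold for the time is exactly $2$, unless $\mathrm{P}=\mathrm{NP}$.

Several questions remain. Our lower bound of $2$ uses many robots, and we do not know whether the MTCPR has a PTAS for fixed $k$, even for $k=2$. Lemma~\ref{lem:exact} relies on small integer lengths, so our algorithms do not extend directly to edge lengths written in binary. Finally, the exponents of our running times grow very quickly with $1/\varepsilon$, and it would be useful to reach a ratio close to $2$ with a practical algorithm.

\begin{thebibliography}{99}

\bibitem{AG} I.~Aldana-Galv\'an, J.~C. Catana-Salazar, J.~M. D\'iaz-B\'a\~nez, F.~Duque, R.~Fabila-Monroy, M.~A. Heredia, A.~Ram\'irez-Vigueras and J.~Urrutia. On optimal coverage of a tree with multiple robots. arXiv:2209.07557.

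\bibitem{BP} A.~Becker and A.~Paul. A framework for vehicle routing approximation schemes in trees. In \emph{Proc. WADS}, pages 112--125, 2019. arXiv:1807.04308.

\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{Proc. STOC}, pages 624--633, 2014.

\bibitem{DMZ} M.~Dufay, C.~Mathieu and H.~Zhou. An approximation algorithm for distance-constrained vehicle routing on trees. In \emph{Proc. STACS}, 2023. arXiv:2210.03811.

\bibitem{FL} W.~Fernandez de la Vega and G.~S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica}, 1:349--355, 1981.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{HM} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, 32:130--136, 1985.

\bibitem{HS} G.~A. Hollinger and S.~Singh. Multirobot coordination with periodic connectivity: theory and experiments. \emph{IEEE Transactions on Robotics}, 28:967--973, 2012.

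\bibitem{KK} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc. FOCS}, pages 312--320, 1982.

\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem{MZ} C.~Mathieu and H.~Zhou. A PTAS for capacitated vehicle routing on trees. In \emph{Proc. ICALP}, pages 95:1--95:20, 2022.

\bibitem{MD} M.~Meghjani and G.~Dudek. Combining multi-robot exploration and rendezvous. In \emph{Proc. Canadian Conference on Computer and Robot Vision}, 2011.

\bibitem{MAK} D.~Mutzari, Y.~Aumann and S.~Kraus. Heterogeneous multi-robot graph coverage with proximity and movement constraints. arXiv:2412.10083.

\bibitem{NR} V.~Nagarajan and R.~Ravi. Approximation algorithms for distance constrained vehicle routing problems. \emph{Networks}, 59:209--214, 2012.

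\end{thebibliography}

\end{document}
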